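# Optimal Learning Rate Schedules for the Cross-Entropy Loss in the Hard Phase of a Power-Law Gaussian Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal learning rate (LR) schedules for power-law models have been derived for the square loss, while the networks they are meant to explain are trained with cross-entropy. We show that on hard tasks the two losses call for different schedules. We study one-pass SGD for binary logistic regression with Gaussian power-law features in the hard phase, at fixed batch size $m$ and with LRs below an explicit stability bound. Gradient noise inflates the weights, and the slow modes retain this inflation after the LR is lowered. This changes the scaling law at leading order. The best excess loss over all deterministic schedules of length $T$ is $(J^\star+o(1))T^{-\zeta}$, where $\zeta$ is the usual hard-phase exponent and $J^\star$ is the value of a horizon-independent control problem. Every weak limit of optimal schedules satisfies

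$$\eta\asymp\min\{1,(\tau/\tau_m)^{\delta}\},\qquad \tau=1-\frac tT,\qquad \delta=\frac{1+\zeta}{2-\zeta},\qquad \tau_m=m^{-2/(1+\zeta)} .$$

So the cooldown takes a fixed fraction of training, and its power is determined by the loss exponent alone, with linear decay at $\zeta=1/2$. The warmup-stable-decay schedule derived for the square loss, whose cooldown fraction vanishes, has a strictly worse scaling exponent in this model.

## 1 Introduction

A theory of LR schedules should say when to start annealing and how quickly to anneal. Bordelon and Mori [1] and Li et al. [2] answer both questions for least squares with feature spectrum $k^{-b}$ and target spectrum $k^{-a}$. In the hard phase $a<b$, their schedule stays at the largest allowed LR and then decays with power $2b-1$, over a fraction $T^{-(b-a)/(2b-1)}$ of training. The excess loss scales as $T^{-\zeta}$ with $\zeta=(a-1)/b$.

Practical warmup-stable-decay (WSD) recipes instead reserve a fixed fraction of the run for the cooldown, and linear or similar shapes work well [3, 4, 5]. These recipes, like the deep network experiments in [1], use cross-entropy. A quadratic approximation of that loss is questionable in the hard phase. The LR there stays of order one, so the fluctuations of the iterate do not shrink as $T$ grows.

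We study the same scheduling problem for binary cross-entropy, without a quadratic or diffusion approximation. All results assume Gaussian power-law features, $1<a<b$, a fixed batch size, and deterministic LRs below a stability bound. Our contributions are as follows.

- We derive the **limiting loss, including its constant**, for continuous schedule profiles that vanish as a sufficiently high power at the end of training (Theorem 1). It contains noise-induced terms of the same order as the bias.
- We identify the **asymptotically optimal loss over all schedules**, including nonmonotone and rapidly oscillating ones (Theorem 2).
- We determine the **shape of every limiting optimal schedule**, up to constants independent of the batch size (Theorem 2). The decay power is $(1+\zeta)/(2-\zeta)$ and the cooldown fraction is of order $m^{-2/(1+\zeta)}$.
- We show that **short cooldowns lose the optimal rate** (Theorem 3). After a constant LR, any cooldown of length $1\ll n\ll T$ leaves an excess loss of order at least $n^{-\zeta}$.

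### 1.1 Related Works

The closest works are [1] and [2], which optimize a bias-plus-variance functional for the square loss. Such functional scaling laws were developed by Li et al. [6]. Wen et al. [7] prove that polynomial decay attains the optimal leading constant in the easy phase. Colomban, Bach and Schaipp [8] obtain exact asymptotics of WSD for least squares with discrete features. For worst-case convex Lipschitz problems, linear decay arises from optimizing last-iterate bounds [5, 9]. We optimize the actual expected loss of a fixed non-quadratic problem.

It is known that constant-step SGD on a non-quadratic objective has a stationary bias of order $\eta$. Dieuleveut, Durmus and Bach [10] expand this bias under strong convexity. Collins-Woodfin et al. [11] derive deterministic SGD dynamics for generalized linear models in a high-dimensional limit where the loss concentrates. Sur and Candès [12] analyze an inflation of the logistic maximum likelihood estimator. Our model has no spectral gap, and its loss keeps fluctuating during the stable phase. The question here is how the bias is stored across the spectrum, and what this implies for the schedule.

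Describing fast variables by their set of attainable long-run averages is an idea from singularly perturbed control [13]. We also use Ball's functional form of Busemann's convexity theorem [14].

## 2 Logistic Model and Test Loss Dynamics

### 2.1 Power Law Logistic Model

The features are $\psi=\Lambda^{1/2}z$ with $\Lambda=\mathrm{diag}(\lambda_k)$, and the model predicts $\sigma(w\cdot\psi)$ with $\sigma(u)=1/(1+e^{-u})$. We work with $\theta=\Lambda^{1/2}w\in\ell^2$ and write $|\cdot|$ for the $\ell^2$ norm. The test loss is

$$L(\theta)=\mathbb E\big[\log(1+e^{\theta\cdot z})-y\,\theta\cdot z\big].$$

Ordinary SGD on $w$, with $m$ fresh samples per step, reads

$$\theta_{t+1}=\theta_t-\eta_t\Lambda g_t,\qquad g_t=\frac1m\sum_{\mu=1}^m\big(\sigma(\theta_t\cdot z_{\mu,t})-y_{\mu,t}\big)z_{\mu,t},\qquad\theta_0=0 .$$

We assume the following throughout.

- **(A1) Data.** The $z_k$, $k\ge1$, are independent standard Gaussians. The label $y\in\{0,1\}$ has any conditional law for which $L$ has a minimizer $\theta^*$. Logistic labels are one example.
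- **(A2) Hard phase.** $\lambda_k=k^{-b}$ and $\theta^*_k=k^{-a/2}$, with $1<a<b$. Hence $\zeta=(a-1)/b<1-1/b$.
- **(A3) Stability.** The schedule is deterministic and $0\le\eta_t\le\eta_{\max}$, where $\eta_{\max}>0$ satisfies $\eta_{\max}\big(\frac14+\frac{3\operatorname{tr}\Lambda}{2m}\big)\le1$.

As $m\to\infty$, (A3) becomes the usual inverse-smoothness bound for gradient descent. The objective is $\mathcal E_T=\mathbb EL(\theta_T)-L(\theta^*)$.

Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $(a,b,\eta_{\max})$. In particular, they do not depend on $m$. Limits in $T$ are taken at fixed $m$.

### 2.2 Test Loss Dynamics

Define the mean curvature $\alpha(r)=\mathbb E\,\sigma'(rZ)$, where $Z\sim\mathcal N(0,1)$. Put $\alpha_t=\alpha(|\theta_t|)$ and $\rho=\alpha(|\theta^*|)$. Gaussian integration by parts gives

$$\nabla L(\theta)=\alpha(|\theta|)\,\theta-\rho\,\theta^* .\tag{1}$$

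Each mode is therefore driven by $\rho\sum\eta_t$ and relaxes according to the *clock* $\sum\eta_t\alpha_t$. For the square loss the two sums coincide. For cross-entropy the clock runs slower.

**Theorem 1 (Cross-entropy scaling law).** *Assume (A1)–(A3).*

*(i) For a constant LR $\eta\in[0,\eta_{\max}]$, the limit $\varphi(\eta)=\lim_n\frac1n\sum_{t<n}\eta\,\mathbb E\alpha_t$ exists and is continuous in $\eta$. The inflation $\iota(\eta)=\rho\eta/\varphi(\eta)-1$, with $\iota(0)=0$, satisfies $\iota(\eta)\asymp\eta/m$.*

*(ii) Let $\eta_t=f(1-t/T)$ with $f:[0,1]\to[0,\eta_{\max}]$ continuous. Suppose that for some $d>\zeta/(1-\zeta)$, the ratio $f(\tau)/\tau^d$ stays between positive constants near $\tau=0$. Set $U(\tau)=\int_0^\tau\varphi(f)$, $U_1=U(1)$ and $x(U(\tau))=\iota(f(\tau))$. Then $T^\zeta\mathcal E_T\to J$, where*

$$J=\frac{\rho}{2b}\left[\frac{\Gamma(\zeta)}{(2U_1)^{\zeta}}-2\Gamma(1+\zeta)\int_0^{U_1}\!\frac{x(u)\,du}{(u+U_1)^{1+\zeta}}+\Gamma(2+\zeta)\int_0^{U_1}\!\!\int_0^{U_1}\!\frac{x(u)x(u')\,du\,du'}{(u+u')^{2+\zeta}}\right].\tag{2}$$

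The first term is the bias familiar from [1]. The second is a gain, because inflation helps the modes that are still underfitted. The third is the cost of inflation left in modes that have been learned. The usual variance term is of lower order.

## 3 Optimal Control of the Learning Rate

### 3.1 The limiting control problem

A general schedule may oscillate on the time scale of the leading modes, so $\varphi$ alone does not describe it. For $h\in[0,\eta_{\max}]^n$, let $\bar A(h)=\sum_{t<n}h_t\,\mathbb E\alpha_t$ be the expected clock of SGD run with schedule $h$. Define

$$\mathcal K_n=\Big\{\tfrac1n\big(\rho\textstyle\sum_th_t,\ \bar A(h)\big):h\in[0,\eta_{\max}]^n\Big\}.$$

Appendix B shows that $\mathcal K_n$ converges to a compact convex set $\mathcal K\subset\mathbb R^2$. Call a Lipschitz curve $(X,U)$ on $[0,1]$ *admissible* if it starts at the origin and its velocity lies in $\mathcal K$ almost everywhere. Its parameter $\tau$ is the fraction of training that remains. Set

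$$R(\ell)=\ell\int e^{-\ell U}\,dX-1,\qquad J(X,U)=\frac{\rho}{2b}\int_0^\infty\ell^{\zeta-1}R(\ell)^2\,d\ell,\tag{3}$$

and let $J^\star$ be the infimum of $J$ over admissible curves.

### 3.2 Optimal schedules and scaling laws

**Theorem 2 (Optimal LR schedule).** *Assume (A1)–(A3).*

*(i) The infimum $J^\star$ is attained, $J^\star\asymp1$, and*

$$\lim_{T\to\infty}T^{\zeta}\min_{\eta\in[0,\eta_{\max}]^T}\mathcal E_T=J^\star .$$

*(ii) Take any schedules with $T^\zeta\mathcal E_T\to J^\star$. Every weak limit point $f$ in $L^2(0,1)$ of the functions $\tau\mapsto\eta_{T-\lceil\tau T\rceil}$ satisfies, almost everywhere,*

$$f(\tau)\asymp\min\Big\{1,\Big(\frac{\tau}{\tau_m}\Big)^{\delta}\Big\},\qquad\delta=\frac{1+\zeta}{2-\zeta},\qquad\tau_m=m^{-2/(1+\zeta)} .\tag{4}$$

*Moreover, $\int_0^1(\eta_{\max}-f)\,d\tau\lesssim1/m$.*

**Interpretation.** Suppose the LR is about $\eta$ while the remaining clock is of order $u$. Modes with $\lambda_k\approx1/u$ freeze during this period, with relative error $\eta/m$. They carry signal of order $u^{-\zeta}$, so they add $(\eta/m)^2u^{-\zeta}$ to the loss. Passing through the period takes time $u/\eta$.

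In units where $T=1$, balancing these two costs gives $\eta^3\asymp m^2u^{1+\zeta}$. Substituting $u\asymp\eta\tau$ gives (4). The exponents $a$ and $b$ enter only through $\zeta$, which is the slope of the optimal final loss against $T$ on logarithmic axes.

### 3.3 Comparison with the square-loss schedule

**Theorem 3 (Short cooldowns).** *Assume (A1)–(A3). Let $n\to\infty$ with $n/T\to0$, and let $\eta_t=\bar\eta$ for $t<T-n$, where $\bar\eta>0$ is fixed. For any choice of the last $n$ LRs,*

$$\liminf n^\zeta\mathcal E_T\gtrsim(\bar\eta/m)^2 .$$

*If these LRs are $\bar\eta\,((T-t)/n)^d$ with $d>\zeta/(1-\zeta)$, then $n^\zeta\mathcal E_T$ has a finite positive limit.*

The hard-phase schedule of [1] has $d=2b-1>\zeta/(1-\zeta)$ and $n$ of order $T^{(a+b-1)/(2b-1)}$. Theorem 3 therefore applies to it.

**Corollary 1.** *Under (A1)–(A3), the hard-phase schedule of [1] has excess cross-entropy of order $T^{-\zeta(a+b-1)/(2b-1)}$. This exponent is strictly smaller than the optimal exponent $\zeta$.*

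| Hard phase | Square loss [1, 2] | Cross-entropy |
|---|---|---|
| Optimal loss exponent | $\zeta$ | $\zeta$ |
| Order of the cooldown fraction | $T^{-(b-a)/(2b-1)}$ | $m^{-2/(1+\zeta)}$ |
| Decay power | $2b-1$ | $(1+\zeta)/(2-\zeta)$ |
| Loss exponent of the schedule of [1] | $\zeta$ | $\zeta\,\frac{a+b-1}{2b-1}$ |

For the example $(a,b)=(3.5,5)$ in [1], the decay power changes from $9$ to $1$. The square-loss schedule achieves exponent $5/12$ instead of $1/2$.

## 4 Conclusions

In the hard phase of this model, a cooldown has two jobs. It removes variance, which can be done in a vanishing fraction of training. It also removes the inflation stored in slow modes, which cannot. The second job is absent for the square loss, and it determines the limiting optimal schedule for cross-entropy.

**Limitations and Future Directions.** The results are asymptotic, and we report no experiments. We do not treat the easy phase, multiclass outputs, or LRs beyond (A3). The set $\mathcal K$ is not given in closed form. Formula (4) describes local averages of the LR up to constants. It does not assert uniqueness or describe the last $o(T)$ steps. Finally, Gaussian features make the drift of the slow modes a rescaling of $\theta^*$. Normalization layers or a learned logit scale could offset such a drift, and other feature laws could change its direction.

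## Appendix A. Geometry of the loss and moment bounds

**Notation.** Let $r_*=|\theta^*|$, $\hat\theta=\theta^*/r_*$ and $\Delta=\theta-\theta^*$. Let $\theta_\perp$ be the component of $\theta$ orthogonal to $\theta^*$. We write $\mathbb E_t$ for expectation given the samples before step $t$, and $\|\cdot\|_j$ for the $L^j$ norm. Bounds in $\|\cdot\|_j$ hold for every finite $j\ge1$, with constants that depend on $j$. Put

$$\gamma_t=\eta_t\alpha_t,\qquad\chi_{s,t}=\sum_{s\le i<t}\eta_i,\qquad A_{s,t}=\sum_{s\le i<t}\gamma_i,\qquad\Pi^k_{s,t}=\prod_{s\le i<t}(1-\gamma_i\lambda_k).$$

By (A3) and $\sigma'\le1/4$, we have $\eta_t\le4$ and $\gamma_t\le1$. The noise $\xi_t=\nabla L(\theta_t)-g_t$ is conditionally centered. Since $|\sigma-y|\le1$, its coordinates satisfy $\mathbb E_t\exp(s\xi_{t,k})\le\exp(Cs^2)$ for all real $s$.

We use two classical facts about log-concavity.

- **(F1)** [14] If $g:\mathbb R^2\to(0,\infty)$ is even, integrable and log-concave, then $v\mapsto(\int_0^\infty g(sv)\,ds)^{-1}$ is a norm.
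- **(F2)** [15] A real random variable $Y$ with a symmetric log-concave density satisfies $\mathbb EY^4\le6(\mathbb EY^2)^2$.

### A.1 Geometry

Write $r=|\theta|$. The Hessian $\mathbb E[\sigma'(\theta\cdot z)zz^\top]$ has eigenvalue $\alpha(r)$ on $\theta^\perp$. Along $\theta$ it has eigenvalue

$$\beta(r)=(r\alpha(r))'=\mathbb E[Z^2\sigma'(rZ)]\in(0,\alpha(r)].$$

Since $\alpha'(r)<0$ for $r>0$, the number $\kappa=1-\beta(r_*)/\rho$ lies in $(0,1)$. Bessel's inequality gives $|\nabla L|\le1$. Convexity, $\frac14$-smoothness and Taylor's formula give

$$\min(|\Delta|,|\Delta|^2)\lesssim L(\theta)-L(\theta^*)\le\langle\Delta,\nabla L\rangle,\qquad|\nabla L|^2\le\tfrac14\langle\Delta,\nabla L\rangle,\tag{5}$$

$$L(\theta)-L(\theta^*)=\tfrac\rho2\big(|\Delta|^2-\kappa\langle\hat\theta,\Delta\rangle^2\big)+O(|\Delta|^3).\tag{6}$$

Let $F=\rho/\alpha$, $S(\theta)=F(|\theta|)$ and $S_t=S(\theta_t)$. Applying (F1) to $g(v)=\sigma'(v_1)e^{-v_2^2/2}$ at $v=(r,1)$ shows that $F$ is convex. It is increasing, with $F(r_*)=1$ and $F'(r_*)=\kappa/r_*$.

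The function $r\alpha(r)=\mathbb E[Z\sigma(rZ)]$ increases strictly to $(2\pi)^{-1/2}$. Hence the limiting slope of $F$ is $\bar\kappa/r_*$, where $\bar\kappa=\sqrt{2\pi}\,r_*\rho<1$. It follows that

$$|S(\theta)-1|\le\bar\kappa\,|\Delta|/r_*,\qquad S(\theta)\le1+\bar\kappa\,|\theta|/r_* .\tag{7}$$

The convexity gap of $S$ at $\theta^*$ is

$$\Omega:=S-1-\frac{\kappa}{r_*}\langle\hat\theta,\Delta\rangle=\big[F(r)-1-F'(r_*)(r-r_*)\big]+\frac{\kappa}{r_*}\big(r-\langle\hat\theta,\theta\rangle\big).$$

The bracket is nonnegative, $2r(r-\langle\hat\theta,\theta\rangle)\ge|\theta_\perp|^2$, and $r\alpha(r)\le1$. Also $S$ is Lipschitz, and smooth near $\theta^*$. Therefore

$$\alpha^2|\theta_\perp|^2\lesssim\alpha\Omega,\qquad0\le\Omega\lesssim\min(|\Delta|,|\Delta|^2).\tag{8}$$

### A.2 Moments

**Lemma 1.** *Uniformly over schedules, $t$ and $k$, we have $\|\theta_{t,k}\|_j\lesssim\theta_k^*$.*

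*Proof.* Let $Y=\theta_{t,k}/\theta^*_k$ and $h=\eta_t\lambda_k\le4$. By (1), the next value of $Y$ is

$$Y^+=\tilde Y+h\xi_{t,k}/\theta_k^*,\qquad\tilde Y=(1-h\alpha_t)Y+h\rho .$$

Since $a<b$, we have $(h/\theta_k^*)^2\le4h$. Hence for $s\in(0,1)$,

$$\mathbb E_t\cosh(sY^+)\le e^{Cs^2h}\cosh(s\tilde Y),\qquad|\tilde Y|\le|Y|+h\rho\,(1-|Y|/S_t).$$

Fix $\vartheta\in(0,1)$ such that $\kappa'=(1+\vartheta)\bar\kappa<1$.

Suppose first that $|Y|\ge\max\{(1+\vartheta)S_t,\,1+1/s\}$. Then $|\tilde Y|\le|Y|-\vartheta\rho h$, where $\vartheta\rho h\le1$. The slope of $\log\cosh$ exceeds $1/2$ on $[1,\infty)$. For a small fixed $s$, we thus get $\mathbb E_t\cosh(sY^+)\le(1-ch)\cosh(sY)$, with $c\le1/4$.

Otherwise, $\mathbb E_t\cosh(sY^+)\le(1+Ch)\cosh(sY)$, and (7) gives $\cosh(sY)\lesssim\cosh(s|\theta_t|/r_*)^{\kappa'}$. So in both cases,

$$\mathbb E_t\cosh(sY^+)\le(1-ch)\cosh(sY)+Ch\cosh(s|\theta_t|/r_*)^{\kappa'} .$$

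Let $M_t=\sup_k\mathbb E\cosh(s\theta_{t,k}/\theta^*_k)$. The map $v\mapsto\cosh(s\sqrt v)$ is convex, so Jensen's inequality with weights $\hat\theta_k^2$ gives $\mathbb E\cosh(s|\theta_t|/r_*)\le M_t$. Therefore

$$\mathbb E\cosh(sY^+)\le(1-ch)M_t+ChM_t^{\kappa'} .$$

By induction, $M_t\le\max\{1,(C/c)^{1/(1-\kappa')}\}$. ∎

Lemma 1 and (7) bound all moments of $|\theta_t|$ and $1/\alpha_t$. In particular $\mathbb E\alpha_t\ge c$. Jensen's inequality gives $\chi_{s,t}/A_{s,t}\le\chi_{s,t}^{-1}\sum_{s\le i<t}\eta_i/\alpha_i$, so this ratio also has bounded moments. Thus, for $\lambda>0$ and fixed $q>0$,

$$\|(1+\lambda A_{s,t})^{-q}\|_j\lesssim(1+\lambda\chi_{s,t})^{-q},\qquad\|\Pi^k_{s,t}\|_j\lesssim(1+\lambda_k\chi_{s,t})^{-3}.\tag{9}$$

We often bound a sum $\sum_s\eta_s\,g(\chi_{s+1,t})$ by $C\int g$. This is valid because $\eta_s\le4$ and each $g$ we use changes by a bounded factor on intervals of length 4.

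## Appendix B. Averaging and weight inflation

### B.1 The clock forgets the past

**Lemma 2.** *There is a sequence $\omega(n)\to0$ such that, for every schedule, every $s$ and every $h\in[0,\eta_{\max}]^n$,*

$$\mathbb E|A_{s,s+n}-\bar A(h)|\le n\,\omega(n)+C\Big(n\sum_{i<n}|\eta_{s+i}-h_i|\Big)^{1/2}.$$

*Proof.* **A pointwise estimate.** For two points $\theta,\theta'$, set

$$\mathbf d=\theta-\theta',\qquad D=\sigma(\theta\cdot z)-\sigma(\theta'\cdot z),\qquad B=\mathbb E[D\,\mathbf d\cdot z]=\langle\mathbf d,\nabla L(\theta)-\nabla L(\theta')\rangle .$$

Then

$$D^2\le\tfrac14D\,\mathbf d\cdot z=\tfrac14(\mathbf d\cdot z)^2\int_0^1\sigma'((\theta'+v\mathbf d)\cdot z)\,dv .$$

Consider the Gaussian law reweighted by $\sigma'((\theta'+v\mathbf d)\cdot z)$ and normalized. Under it, linear functionals of $z$ are symmetric and log-concave. Each $z_k$ has variance at most 1, because $\beta\le\alpha$. Cauchy–Schwarz and (F2) therefore give $\mathbb E[D^2z_k^2]\le\frac32B$.

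Bessel's inequality gives $|\nabla L(\theta)-\nabla L(\theta')|^2\le\mathbb ED^2\le B/4$. For minibatch gradients $g,g'$ computed on the same samples, the labels cancel, and (A3) yields

$$\mathbb E|\Lambda^{1/2}(g-g')|^2\le\Big(\frac14+\frac{3\operatorname{tr}\Lambda}{2m}\Big)B\le\frac B{\eta_{\max}} .$$

Since $\sigma'=\sigma(1-\sigma)$, we also have $|\alpha(|\theta|)-\alpha(|\theta'|)|\le\mathbb E|D|\le\sqrt B/2$.

**Coupling.** Start a second chain $\theta'$ from $0$ at time $s$, with schedule $h$ and the same samples. Let $A'$ be its total clock, and let $\Phi_t=\sum_{k\le K}\mathbf d_{t,k}^2/\lambda_k$. By Lemma 1, the part of $\mathbf d_t$ beyond coordinate $K$ has expected norm $O(K^{-(a-1)/2})$. Expanding the square gives

$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\eta_t\mathbb EB_t+CK^{-(a-1)/2}+C|\eta_t-h_{t-s}| .$$

Also $\mathbb E\Phi_s\lesssim K^b$. Take $K=\lceil n^{1/(2b)}\rceil$, sum over the window, and apply Cauchy–Schwarz. This gives

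$$\mathbb E|A_{s,s+n}-A'|\le n\,\omega_1(n)+C\Big(n\sum_i|\eta_{s+i}-h_i|\Big)^{1/2},\qquad\omega_1(n)\to0 .$$

**Concentration.** Cut $h$ into blocks of length $n_0=\lfloor\sqrt n\rfloor$, and apply the coupling to $\theta'$ in each block. The restarted clocks are independent, and each is at most $n_0$. So $A'$ lies within $n\omega_1(n_0)+n_0+\sqrt{nn_0}$ of a constant in $L^1$. It lies within twice that distance of its mean $\bar A(h)$. ∎

By Lemma 2, cutting a schedule of length $n$ into blocks of length $n_0$ makes $\bar A$ additive, up to an error $O(n\omega(n_0)+n_0)$. This has two consequences.

First, $\bar A(\eta\mathbf 1_n)/n$ converges uniformly in $\eta$. Its limit $\varphi$ is $\frac12$-Hölder by Lemma 2.

Second, let $\mathcal K$ be the set of subsequential limits of points of $\mathcal K_n$ as $n\to\infty$. Repeating one long block shows that each point of $\mathcal K$ is a limit along all $n$. Concatenating two kinds of long blocks in a given proportion shows that $\mathcal K$ is convex. By compactness, $\mathcal K_n\to\mathcal K$ in Hausdorff distance. The set $\mathcal K$ contains every point $(\rho\eta,\varphi(\eta))$, including the origin.

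### B.2 Noise slows the clock

**Lemma 3.** *For a schedule $\eta$ of length $n$, put $V=m^{-1}\sum_t\eta_t^2$. Then*

$$cV-Cn^{1-\zeta}\le\rho\sum_t\eta_t-\bar A(\eta)\le CV+Cn^{1-\zeta}.$$

*Proof.* Equation (1), the identity $\rho-\alpha=\alpha(S-1)$ and the definition of $\Omega$ give

$$(1-\kappa)(\rho-\alpha)=\alpha\Omega+\frac\kappa{r_*}\langle\hat\theta,\nabla L\rangle .$$

The update gives $\sum_t\eta_t\mathbb E\,\partial_kL(\theta_t)=-\mathbb E\theta_{n,k}/\lambda_k$. By Lemma 1 and (1), this sum is $O(\theta_k^*\min(k^b,n))$. Since $\sum_kk^{-a}\min(k^b,n)\lesssim n^{1-\zeta}$,

$$(1-\kappa)\Big(\rho\sum_t\eta_t-\bar A(\eta)\Big)=\Sigma+O(n^{1-\zeta}),\qquad\Sigma:=\sum_t\eta_t\mathbb E[\alpha_t\Omega(\theta_t)] .$$

It remains to compare $\Sigma$ with $V$.

**Upper bound.** For $k\le n^{1/b}$, telescope $\mathbb E\Delta_{t,k}^2/\lambda_k$ and use $\mathbb E_tg_{t,k}^2\le(\partial_kL)^2+1/m$. For larger $k$, use $\mathbb E|\Delta_{t,k}\partial_kL|\lesssim k^{-a}$. Summing over $k$,

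$$2\sum_t\eta_t\mathbb E\langle\Delta_t,\nabla L\rangle\le Cn^{1-\zeta}+\sum_t\eta_t^2\,\mathbb E|\nabla L|^2+V\operatorname{tr}\Lambda .$$

By (5) and $\eta_t\le4$, the middle term is at most half the left side. With (5) and (8), this gives

$$\Sigma\lesssim\sum_t\eta_t\mathbb E\langle\Delta_t,\nabla L\rangle\lesssim V+n^{1-\zeta}.\tag{10}$$

**Lower bound.** Choose a unit vector $\mathbf u\perp\theta^*$ supported on the first two coordinates. Put $Y_t=\langle\Lambda^{-1}\mathbf u,\Delta_t\rangle$ and $G_t=\langle\mathbf u,g_t\rangle$, so that $Y_{t+1}=Y_t-\eta_tG_t$. By (1) and (8),

$$|\mathbb E_tG_t|^2=\alpha_t^2\langle\mathbf u,\theta_t\rangle^2\lesssim\alpha_t\Omega(\theta_t).$$

By Lemma 1, there is a constant $R_0$ with $\mathbb P(|\theta_t|\le R_0)\ge1/2$. We work on this event. Since $|\sigma(\theta_t\cdot z)-y|\ge\sigma(-|\theta_t\cdot z|)$, each of the $m$ variables averaged in $G_t$ has conditional second moment at least $c$. Their fourth moments are bounded. Hence

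$$\mathbb E_tG_t^2\ge c/m,\qquad\mathbb E_tG_t^4\lesssim(\mathbb E_tG_t)^4+m^{-2}\lesssim(\mathbb E_tG_t^2)^2 .$$

The Paley–Zygmund inequality now gives $\mathbb E_t\min(\eta_t^2G_t^2,1)\gtrsim\eta_t^2/m$.

Let $\Psi(Y)=\sqrt{1+Y^2}$. The remainder $\Psi(Y+v)-\Psi(Y)-\Psi'(Y)v$ is always nonnegative, and it is at least $c\min(v^2,1)$ for bounded $Y$. Also $\Psi'(Y_t)^2\lesssim\min(|\Delta_t|^2,1)\lesssim\langle\Delta_t,\nabla L\rangle$. Telescoping $\mathbb E\Psi(Y_t)$, and using Cauchy–Schwarz and (10),

$$V\lesssim1+\sum_t\eta_t\mathbb E\big|\Psi'(Y_t)\,\mathbb E_tG_t\big|\lesssim1+(V+n^{1-\zeta})^{1/2}\,\Sigma^{1/2}.$$

Thus $V\lesssim\Sigma+n^{1-\zeta}$. ∎

Combine Lemma 3 with $\mathbb E\alpha_t\ge c$ and $(\sum\eta_t)^2/n\le\sum\eta_t^2\le4\sum\eta_t$. Every $(P,Q)\in\mathcal K$ then satisfies

$$cP\le Q\le P\le\rho\eta_{\max}\le1,\qquad P^2/m\lesssim P-Q\lesssim P/m .\tag{11}$$

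For constant schedules we get $\varphi(\eta)\asymp\eta$ and $\rho\eta-\varphi(\eta)\asymp\eta^2/m$. **This proves Theorem 1(i).**

By (11), a curve with velocities in $\mathcal K$ can be written as $dX=(1+x(u))\,du$, where $u=U(\tau)$ and $0\le x\lesssim1/m$. If $U_1$ is its total clock, then

$$R(\ell)=\ell\int_0^{U_1}e^{-\ell u}x(u)\,du-e^{-\ell U_1}.\tag{12}$$

Squaring and integrating in $\ell$ shows that (3) equals (2).

## Appendix C. Long-time loss dynamics

By (1), we have the exact decomposition $\Delta_{t,k}=\theta_k^*R_{t,k}+N_{t,k}$, where

$$R_{t,k}=\rho\lambda_k\sum_{s<t}\eta_s\Pi^k_{s+1,t}-1,\qquad N_{t,k}=\lambda_k\sum_{s<t}\eta_s\Pi^k_{s+1,t}\,\xi_{s,k}.\tag{13}$$

By (9), $\|R_{t,k}\|_j\lesssim1$. Since $\rho\eta_t=\gamma_tS_t$,

$$R_{t+1,k}=(1-\gamma_t\lambda_k)R_{t,k}+\gamma_t\lambda_k(S_t-1),\qquad R_{0,k}=-1.\tag{14}$$

### C.1 Fast modes under annealing

The first lemma is deterministic. It controls the feedback between the modes through $S_t$.

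**Lemma 4.** *Let $0\le\kappa'<1$, $\gamma_t\in[0,1]$ and $I_t\ge0$. Suppose $V_{t,k}\ge0$, $V_{0,k}=1$ and*

$$V_{t+1,k}\le(1-\gamma_t\lambda_k)V_{t,k}+\gamma_t\lambda_k(\kappa'\bar V_t+I_t),\qquad\bar V_t=\sum_k\hat\theta_k^2V_{t,k}.$$

*Then, with a constant depending also on $\kappa'$,*

$$\bar V_t\lesssim(1+A_{0,t})^{-\zeta}+\sum_{s<t}\gamma_s(1+A_{s+1,t})^{-1-\zeta}I_s .$$

*Proof.* All coefficients are nonnegative, so we may assume equality in the recursion. Put $H=\mathrm{Id}-\kappa'\hat\theta\hat\theta^\top$ and $\mathsf M=H^{1/2}\Lambda H^{1/2}$, so that $0\preceq\mathsf M\preceq\mathrm{Id}$. The vector $\mathbf v_t=(\hat\theta_kV_{t,k})_k$ satisfies

$$\mathbf v_{t+1}=(\mathrm{Id}-\gamma_t\Lambda H)\mathbf v_t+\gamma_tI_t\Lambda\hat\theta .$$

Multiply by $H^{1/2}$ and use $H\hat\theta=(1-\kappa')\hat\theta$. If $\varpi$ is the spectral measure of $\mathsf M$ at $\hat\theta$, we obtain

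$$\bar V_t\le\int e^{-\mu A_{0,t}}\,d\varpi(\mu)+\frac1{1-\kappa'}\sum_{s<t}\gamma_sI_s\int\mu\,e^{-\mu A_{s+1,t}}\,d\varpi(\mu).$$

It suffices to prove $\varpi([0,\epsilon])\lesssim\epsilon^\zeta$. Let $\mathsf P$ project onto the coordinates with $\lambda_k>\epsilon$. Then

$$\sqrt{1-\kappa'}\,\hat\theta=H^{1/2}(\mathrm{Id}-\mathsf P)\hat\theta+\mathsf MH^{-1/2}\Lambda^{-1}\mathsf P\hat\theta .$$

Hence $\varpi([0,\epsilon])^{1/2}\lesssim|(\mathrm{Id}-\mathsf P)\hat\theta|+\epsilon\,|\Lambda^{-1}\mathsf P\hat\theta|\lesssim\epsilon^{\zeta/2}$. ∎

Fix a scale $n\le T$ and put $\epsilon_t=\min\{1,(1+\chi_{t,T})/n\}$. We use the following annealing condition, with fixed constants $p>\zeta$ and $C_0$:

$$\eta_t\le C_0\,\epsilon_t^{\,p}\quad\text{for all }t<T,\qquad\chi_{0,T}\ge n/C_0 .\tag{D}$$

Lowering $p$ preserves (D), so we always take $\zeta<p<\min(2\zeta,1-1/b)$. Bounds under (D) may depend on $p$ and $C_0$.

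**Lemma 5.** *For every schedule, $\|N_{t,k}\|_j\lesssim\lambda_k^{1/2}$. Under (D),*

$$\big\||N_T|\big\|_j\lesssim n^{-p/2},\qquad\|R_{T,k}\|_j\lesssim\min\{1,(n\lambda_k)^{-p/2}\}.$$

*Proof.* For $s\le t$ we have $\epsilon_s\le\epsilon_t(1+\chi_{s,t})$. Under (D) we also have $(1+\chi_{0,t})^{-1}\lesssim\epsilon_t$.

**Noise.** Let $\Xi_s=\sum_{s\le i<t}\eta_i\xi_{i,k}$. Summation by parts gives

$$N_{t,k}=\lambda_k\Big[\Pi^k_{0,t}\Xi_0+\sum_{s<t}\gamma_s\lambda_k\Pi^k_{s+1,t}\Xi_s\Big].$$

By Burkholder's inequality,

$$\|\Xi_s\|_j\lesssim\Big(\sum_{s\le i<t}\eta_i^2\Big)^{1/2}\lesssim\epsilon_t^{p/2}(1+\chi_{s,t})^{(1+p)/2}.$$

Hölder's inequality and (9) then give $\|N_{t,k}\|_j\lesssim\epsilon_t^{p/2}\lambda_k^{(1-p)/2}$. The same computation with $p=0$ applies to every schedule. Under (D) we have $\sum_k\lambda_k^{1-p}<\infty$, so $\||N_t|\|_j\lesssim\epsilon_t^{p/2}$. Note that $\epsilon_T=1/n$.

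**Signal.** Suppose Lemma 4 applies pathwise, with an input satisfying $\|I_s\|_j\lesssim\epsilon_s^{p/2}$ for all $j$. Then Hölder's inequality, (9) and $p<2\zeta$ give

$$\|\bar V_t\|_j\lesssim\epsilon_t^\zeta+\epsilon_t^{p/2}\sum_{s<t}\eta_s(1+\chi_{s,t})^{-1-\zeta+p/2}\lesssim\epsilon_t^{p/2}.$$

We use this twice.

First take $V_{t,k}=R_{t,k}^2$. By (7) and $\bar\kappa^2<\bar\kappa$, we have $(S_t-1)^2\le\bar\kappa\bar V_t+C|N_t|^2$. Convexity of the square in (14) gives the hypothesis of Lemma 4 with $I_t=C|N_t|^2$. Hence $\||\Delta_t|^2\|_j\lesssim\epsilon_t^{p/2}$.

Next take $V_{t,k}=|R_{t,k}|$. The definition of $\Omega$ and (8) give

$$|S_t-1|\le\kappa\bar V_t+C(|N_t|+|\Delta_t|^2).$$

Lemma 4 applies again, and yields $\|S_t-1\|_j\lesssim\epsilon_t^{p/2}$.

Finally, solve (14) and use (9). For $n\lambda_k\ge1$,

$$\|R_{T,k}\|_j\lesssim(n\lambda_k)^{-3}+n^{-p/2}\int_0^\infty\frac{\lambda_k(1+\chi)^{p/2}}{(1+\lambda_k\chi)^3}\,d\chi\lesssim(n\lambda_k)^{-p/2}.\qquad∎$$

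### C.2 The limiting loss

For $\tau\ge0$ let $t(\tau)=\max(T-\lfloor\tau n\rfloor,0)$, and define

$$X_n(\tau)=\rho\,\chi_{t(\tau),T}/n,\qquad U_n(\tau)=\mathbb EA_{t(\tau),T}/n .$$

Each step changes these functions by at most $1/n$. So as $n\to\infty$, every sequence of such curves has a locally uniformly convergent subsequence. By Lemma 2, the difference quotients of the limit lie in $\mathcal K$ on $(0,\liminf T/n)$, and hence so does its velocity. When $n=T$, the limit is an admissible curve, extended as a constant beyond $\tau=1$.

**Proposition 1.** *Let $n\to\infty$ and let $(X_n,U_n)\to(X,U)$ locally uniformly. Suppose that $n=T$ or $X(\infty)=\infty$. Then*

$$\liminf n^\zeta\mathcal E_T\ge J(X,U).$$

*If (D) also holds, then $n^\zeta\mathcal E_T\to J(X,U)<\infty$.*

*Proof.* **Modes at scale $n$.** Fix $M>1$ and let $\mathcal B=\{k:1/M\le n\lambda_k\le M\}$. By Lemma 2, $A_{t(\tau),T}/n\to U(\tau)$ in probability. By monotonicity, this convergence is uniform on any interval $[0,\tau_0]$. Uniformly for $k\in\mathcal B$ and $\tau\le\tau_0$, it follows that

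$$\Pi^k_{t(\tau),T}-e^{-n\lambda_kU(\tau)}\to0\quad\text{in probability}.$$

If $n=T$, take $\tau_0=1$. Otherwise, (9) bounds the contribution to $R_{T,k}$ of the steps before $t(\tau_0)$ by $C(1+X_n(\tau_0)/M)^{-2}$ in $L^j$. This is small for large $\tau_0$, as is the corresponding tail of the integral in (3).

By (13) and the bounded moments, $R_{T,k}-R(n\lambda_k)\to0$ in $L^2$, uniformly on $\mathcal B$. By Lemma 5,

$$\sum_{k\in\mathcal B}\mathbb EN_{T,k}^2\lesssim(M/n)^{1-1/b}=o(n^{-\zeta}).$$

Let $\Delta_{\mathcal B}$ be the restriction of $\Delta_T$ to $\mathcal B$. A Riemann sum gives

$$n^\zeta|\Delta_{\mathcal B}|^2\longrightarrow\frac1b\int_{1/M}^M\ell^{\zeta-1}R(\ell)^2\,d\ell\qquad\text{in }L^1.\tag{15}$$

**Lower bound.** The restriction of $\hat\theta$ to $\mathcal B$ tends to zero, so

$$|\langle\hat\theta,\Delta_T\rangle|\le|\Delta_T-\Delta_{\mathcal B}|+o(1)|\Delta_{\mathcal B}| .$$

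Fix a small $\epsilon>0$. Since $\kappa<1$, (6) gives, on the event $|\Delta_T|\le\epsilon$,

$$L(\theta_T)-L(\theta^*)\ge(1-C\epsilon-o(1))\,\tfrac\rho2|\Delta_{\mathcal B}|^2 .$$

Off this event, (5) gives $n^\zeta(L(\theta_T)-L(\theta^*))\ge c\epsilon^2n^\zeta\to\infty$. Apply (15), then let $\epsilon\to0$ and $M\to\infty$.

**Upper bound.** Under (D), Lemma 5 gives

$$n^\zeta\,\mathbb E|\Delta_T-\Delta_{\mathcal B}|^2\lesssim M^{-\zeta}+M^{\zeta-p}+n^{\zeta-p},\qquad\big\||\Delta_T|\big\|_3\lesssim n^{-\zeta/2}.$$

The second bound shows that $n^\zeta\mathcal E_T$ is bounded and that the cubic term in (6) is negligible. Combine (6) with (15) and let $M\to\infty$. ∎

**Proof of Theorem 1(ii).** Take $n=T$. Apply Lemma 2 on blocks of length $\lfloor\sqrt T\rfloor$, comparing each block with a constant schedule. By uniform continuity of $f$, the curves converge to $(\rho\int_0^\tau f,\int_0^\tau\varphi(f))$.

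For small $\tau=1-t/T$, the LR $\eta_t$ is of order $\tau^d$ and $\chi_{t,T}$ is of order $T\tau^{1+d}$. For the remaining $\tau$, $\epsilon_t$ is bounded below. So (D) holds with exponent $d/(1+d)>\zeta$, and Proposition 1 applies. ∎

**Proof of Theorem 3.** Every limit curve at scale $n$ has velocity $(\rho\bar\eta,\varphi(\bar\eta))$ for $\tau>1$, and $U(1)\le1$. Its total clock is therefore infinite, and $x(u)=\iota(\bar\eta)$ for $u>1$. Since $x\ge0$ everywhere, (12) gives $R(\ell)\ge\iota(\bar\eta)e^{-\ell}$. Hence $J\gtrsim(\bar\eta/m)^2$, and Proposition 1 gives the lower bound.

For the power cooldown, the argument for Theorem 1(ii), applied at scale $n$, shows that the curves converge and that (D) holds. Proposition 1 then gives a finite limit. ∎

## Appendix D. Derivation of the optimal schedule

This appendix proves Theorem 2. Put

$$\nu=\frac{1+\zeta}3=\frac{\delta}{1+\delta},$$

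and note that $\zeta/2<\nu<1$.

### D.1 Existence and the plateau

Since $\mathcal K$ is compact and convex, the admissible curves are compact under uniform convergence. Each $R(\ell)$ is continuous under this convergence. By Fatou's lemma, $J^\star$ is attained.

For $\ell\le1/(2X(1))$ we have $|R(\ell)|\ge1/2$. Every admissible curve therefore has $J\gtrsim X(1)^{-\zeta}\ge1$.

For an upper bound, use the curve of the profile $f(\tau)=\eta_{\max}\min\{1,(m\tau)^\delta\}$. By Theorem 1(i), it has

$$U_1\ge\max(c,\ \rho\eta_{\max}-C/m),\qquad x(u)\lesssim m^{-1}\min\{1,(mu)^\nu\}.$$

The double integral in (2) is then $O(m^{\zeta-2})$, because $0<\zeta<2\nu$. Hence

$$J^\star\le\frac{\rho}{2b}\,\Gamma(\zeta)(2\rho\eta_{\max})^{-\zeta}+\frac Cm .$$

It follows that $J^\star\asymp1$ and that every minimizer has $U_1\asymp1$.

For a minimizer, (2) and $x\lesssim1/m$ also give $J^\star\ge\frac\rho{2b}\Gamma(\zeta)(2U_1)^{-\zeta}-C/m$. Comparing the two bounds,

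$$X(1)\ge U_1\ge\rho\eta_{\max}-C/m .\tag{16}$$

### D.2 The shape of a minimizer

Write $\bar x=mx$. The least time needed per unit of clock, at inflation $\bar x/m$, is

$$v(\bar x)=\inf\{s>0:(1+\bar x/m,\,1)\in s\mathcal K\}\in[1,\infty].$$

This function is convex, being the gauge of $\mathcal K$ along a line. By (11), $v(\bar x)<\infty$ forces $0<\bar x\le C$ and $v(\bar x)\gtrsim1/\bar x$.

Conversely, $m\iota(\eta)$ is continuous and comparable to $\eta$. So there is $c_1>0$ such that every $\bar x\in(0,c_1]$ equals $m\iota(\eta)$ for some $\eta\asymp\bar x$. Then $v(\bar x)\le1/\varphi(\eta)$. In summary,

$$v(\bar x)\gtrsim1/\bar x\quad\text{for all }\bar x>0,\qquad v(\bar x)\lesssim1/\bar x\quad\text{for }0<\bar x\le c_1 .\tag{17}$$

**Removing the time constraint.** Consider a measurable function $\bar x(u)$ on $[0,U_1]$ with $\mathcal T=\int v(\bar x(u))\,du<\infty$. The time change $\tau(u)=\int_0^uv(\bar x)$ defines a curve of duration $\mathcal T$ with velocities in $\mathcal K$. Dividing time and both coordinates by $\mathcal T$ makes it admissible and multiplies $J$ by $\mathcal T^\zeta$. Hence $\mathcal T^\zeta J\ge J^\star$.

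An admissible curve satisfies $U'v(\bar x(U))\le1$ almost everywhere on $\{U'>0\}$, so its $\bar x$ has $\mathcal T\le1$. A minimizer must therefore have $\mathcal T=1$, and

$$U'(\tau)=\frac1{v(\bar x(U(\tau)))}\ \text{ a.e.},\qquad\tau=\int_0^{U(\tau)}v(\bar x(u))\,du .\tag{18}$$

Moreover, its $\bar x$ minimizes $\mathcal T^\zeta J$ among functions on $[0,U_1]$.

**First-order condition.** For a minimizer, define the decreasing function

$$W(u)=1+m^{-2}\int_0^{U_1}\frac{\bar x(u')\,du'}{(u+u')^{2+\zeta}} .$$

By (2) and $U_1\asymp1$, the first variation of $J$ with respect to $\bar x(u)$ is

$$G(u)=\frac\rho b\,\Gamma(2+\zeta)\,W(u)+O(1).$$

Let $\tilde x=c_1W^{-1/2}$, and let $E\subset(0,U_1]$ be a measurable set bounded away from $0$. Replace $\bar x$ by $\bar x+s(\tilde x-\bar x)\mathbf 1_E$ for small $s>0$. By convexity of $v$, and since $J$ is quadratic in $\bar x$,

$$\mathcal T\le1+s\int_E\big(v(\tilde x)-v(\bar x)\big),\qquad J=J^\star+s\int_EG\,(\tilde x-\bar x)+O(s^2).$$

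Minimality for every such $E$ implies that, almost everywhere,

$$G\bar x+\zeta J^\star v(\bar x)\le G\tilde x+\zeta J^\star v(\tilde x).$$

By (17), the right side is $O(W^{1/2})$. Since $\bar x\le C$ and $W\ge1$, we get $W\bar x+v(\bar x)\lesssim W^{1/2}$. Together with $v(\bar x)\gtrsim1/\bar x$, this yields

$$\bar x\asymp\frac1{v(\bar x)}\asymp W^{-1/2}.\tag{19}$$

**Solving for $W$.** For $u\le U_1/2$, restrict the integral defining $W$ to $[u,2u]$. Since $W$ is decreasing, (19) gives

$$W(u)\gtrsim m^{-2}u^{-1-\zeta}\,W(u)^{-1/2}=(u/\tau_m)^{-3\nu}\,W(u)^{-1/2}.$$

Hence $\bar x(u)\lesssim\min\{1,(u/\tau_m)^\nu\}$. For $u>U_1/2$, the same bound follows from $\bar x\le C$ and $U_1\asymp1$.

Inserting this bound into the definition of $W$ gives $W(u)\lesssim1+(u/\tau_m)^{-2\nu}$. By (19),

$$\bar x(u)\asymp\frac1{v(\bar x(u))}\asymp\min\{1,(u/\tau_m)^\nu\}.$$

Now (18) gives $\tau/\tau_m\asymp\max\{u/\tau_m,(u/\tau_m)^{1-\nu}\}$ at $u=U(\tau)$. Since $\nu/(1-\nu)=\delta$, almost every $\tau$ satisfies

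$$X'(\tau)\asymp U'(\tau)\asymp\bar x(U(\tau))\asymp\min\{1,(\tau/\tau_m)^\delta\}.\tag{20}$$

### D.3 Returning to SGD

**Lower bound.** Along any subsequence of any sequence of schedules, the curves with $n=T$ have an admissible limit point. Proposition 1 gives $\liminf T^\zeta\min\mathcal E_T\ge J^\star$.

**Upper bound.** In this step, constants may depend on $m$. Take a minimizer and fix $d>\max\{\delta,\zeta/(1-\zeta)\}$. For small $\epsilon>0$, replace its velocity on $[0,\epsilon]$ by

$$\big(\rho f_\epsilon,\varphi(f_\epsilon)\big),\qquad f_\epsilon(\tau)=\epsilon^\delta(\tau/\epsilon)^d .$$

The resulting curves $(X_\epsilon,U_\epsilon)$ are admissible and converge uniformly to the minimizer as $\epsilon\to0$. Their inflation satisfies $x_\epsilon(u)\lesssim u^\nu$ uniformly in $\epsilon$:

- On $[0,\epsilon]$ we have $U_\epsilon\asymp\tau f_\epsilon$ and $f_\epsilon\le\tau^\delta$. Hence $x_\epsilon\lesssim f_\epsilon\lesssim U_\epsilon^\nu$.
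- On $[\epsilon,1]$, (20) gives $U_\epsilon\gtrsim\tau^{1+\delta}$ and $x_\epsilon\lesssim\tau^\delta\lesssim U_\epsilon^\nu$.

By (12), $|R_\epsilon(\ell)|\lesssim\min(1,\ell^{-\nu})$. Since $2\nu>\zeta$, dominated convergence gives $J(X_\epsilon,U_\epsilon)\to J^\star$.

For fixed $\epsilon$, we realize this curve by a schedule. Use $\eta_t=f_\epsilon(1-t/T)$ in the last $\lfloor\epsilon T\rfloor$ steps. Cut the earlier steps into blocks of length $n_0=\lfloor\sqrt T\rfloor$, and use LR zero on any remainder. The mean velocity of the curve over each block lies in $\mathcal K$. On that block, choose LRs whose point in $\mathcal K_{n_0}$ is within $o(1)$ of this mean. The error is uniform over blocks, by Hausdorff convergence.

By Lemma 2, the curves of these schedules converge to $(X_\epsilon,U_\epsilon)$. Condition (D) holds as in the proof of Theorem 1(ii). Proposition 1 gives $T^\zeta\mathcal E_T\to J(X_\epsilon,U_\epsilon)$. Letting $\epsilon\to0$ proves Theorem 2(i).

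**Limits of optimal schedules.** Suppose $T^\zeta\mathcal E_T\to J^\star$, and that the schedules converge weakly to $f$ along a subsequence. Along a further subsequence, their curves converge to an admissible curve $(X,U)$ with $X'=\rho f$. By Proposition 1, this curve is a minimizer. Then (20) gives (4), and (16) gives $\int_0^1(\eta_{\max}-f)\,d\tau\lesssim1/m$. This proves Theorem 2(ii). ∎
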